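# How Far Must a Safe Agent See? A Two-Thirds Law for Navigation with Local Features

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that predicts safety from sensor features can plan around hazards only as far as it can see. We determine what this limitation costs in random planar environments. If hazards occur with probability $p$ and the sensor range is $r$, the best safe policy travels $\Theta(p(1+pr)^{-2/3})$ more per unit distance than an agent with a complete map. We prove this 1) for every range on a grid with staggered hazard sites and 2) for ranges up to order $p^{-5/2}$ on a grid with i.i.d. cells and rare hazards. The lower bound covers all randomized, history-dependent policies, including those that backtrack. A parameter-free algorithm attains it. We also prove that the optimal loss per step in an exponential reward field is $\Theta(r^{-2/3})$.

## 1 Introduction

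Safe exploration requires an agent to satisfy a safety constraint at every step in an unknown environment. Early methods infer the safety of nearby states from measurements at the current state [18, 19]. Wachi, Wei, and Sui [20] introduced *far-sighted observations*: the agent receives a feature vector for every state within sensor range and predicts safety with a generalized linear model (GLM).

This formulation makes sensor range a resource. The experiments in [20] use grids with random features and show better performance as the field of view grows, but the analysis does not quantify the effect. Moreover, limited range remains a handicap after the GLM has been learned perfectly. The agent must pass each hazard on one side before it knows which side leads to better terrain.

We ask how quickly this handicap disappears as the range grows. An answer requires a lower bound against every policy. The difficulty is that a policy chooses its own surroundings, so it might seek out places where its decisions happen to be easy.

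### Related Work

**Navigation with limited sensing.** Papadimitriou and Yannakakis [15] studied navigation among adversarial obstacles. Angel et al. [1] gave a linear-cost local routing algorithm for supercritical random grids, and Karaman and Frazzoli [8] studied collision-free flight through random forests. The closest work is by Ma and Karaman [13], who connected reward collection to last-passage percolation and analyzed a planner that repeatedly commits to the best visible path. We know of no earlier matching lower bound, valid for all policies, on the loss caused by a finite range in these environments.

**Value of lookahead.** In linear-quadratic control, the loss relative to full knowledge decays exponentially in the prediction window [21]. For convex costs with switching penalties, averaging fixed-horizon plans gives an excess competitive ratio of $O(1/r)$ [11]. Merlis et al. [14] studied worst-case ratios for reward lookahead in MDPs. These results do not determine the rate for obstacle avoidance.

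**Random growth.** Basdevant, Enriquez, and Gerin [4] related shortest paths among rare obstacles to an exclusion process. We use their idea with the sublattice-parallel update [17]. Cube-root fluctuations in such models are well known [2, 7], and our upper bounds largely follow from them. We need estimates uniform in $p$, so we derive them using the identity and method of [16, 6] (see also [10]) and a comparison argument from [5]. Our local change of measure is adapted from variance lower bounds in [3].

### Our Contributions

We prove that no policy can reduce the cost of limited sight faster than $r^{-2/3}$ in the models below. The main new step, Lemma 4, shows that an efficient agent cannot avoid difficult decisions. We give a matching algorithm on the four-neighbor grid, including a reduction for i.i.d. hazards, which can form dead ends. Finally, we show that the cost of a pessimistic GLM estimate and the cost of limited range add, up to constants.

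## 2 Problem Formulation

We specialize the observation model of [20] to a travel-time objective. The states are the cells $(x,y)\in\mathbb Z^2$, with *column* $x$ and *lane* $y$. The agent starts at the origin and moves to one of four neighbors at each step. A cell with feature $\phi$ in the unit ball of $\mathbb R^d$ has safety value $g=\mu(\phi^\top\theta^*)$. It is a *hazard* if $g<h$.

**Assumption 1.** Certain cells, called *sites*, have i.i.d. features, and each site is a hazard with probability $p\in(0,1/2]$. All other cells are known to be safe. We consider two layouts.

- In the *uniform grid*, every cell with $x\ge1$ is a site.
- In the *staggered grid*, the sites are $(4t-3,y)$ for even $y$ and $(4t-1,y)$ for odd $y$, where $t\ge1$.

**Far-sighted observations.** The agent sees all features within sup-distance $r\ge1$. A policy may use its entire history and private randomness. It is *safe* if it almost surely never enters a hazard. Except in Corollary 1, the agent knows $\theta^*$, which only strengthens our lower bounds.

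**Goal.** Let $\tau_n$ be the time of first arrival at column $n$. The optimal travel rate is
$$v_r=\liminf_{n\to\infty}\frac1n\inf_{\text{safe policies}}\mathbb E\tau_n .$$
The rate with a complete map is $v_\infty$. We will compare $v_r-v_\infty$ with
$$\Delta(p,r)=p(1+pr)^{-2/3}.$$

**Reward collection.** In the *reward grid*, there are no hazards and the agent moves right or up. On leaving a cell it collects that cell's reward. The rewards are i.i.d. exponential with mean one and are visible within sup-distance $r$. Let $R_r$ be the limit superior, as $n\to\infty$, of the best expected $n$-step reward divided by $n$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

## 3 Preliminary: Layered Cost Models

Consider independent *layers* $t=1,2,\dots$, each containing one independent variable per lane. The even lanes are *active* in the first half of a layer, and the odd lanes in the second half.

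In the *hazard model*, each variable marks a hazard with probability $p$. A path must cross each half-layer in a lane without an active hazard. Before and after each half-layer it may change lanes, at cost one per lane. This describes forward paths in the staggered grid, with four columns per layer.

In the *reward model*, each variable $\omega$ is exponential with mean one. A path in an active lane pays $-\omega$ and moves to an adjacent lane. A path in an inactive lane stays there. This describes the reward grid, with two anti-diagonals per layer. For this model we set $p=1$ in all estimates.

Let $D_{t,t'}(y,y')$ be the least cost of passing through layers $t+1,\dots,t'$ from lane $y$ to lane $y'$. A *profile* is a terminal cost $f:\mathbb Z\to\mathbb R$, required to have increments $\pm1$ in the hazard model. Define
$$(\Phi_{t,t'}f)(y)=\min_{y'}\{D_{t,t'}(y,y')+f(y')\}.$$
We call an optimal $y'$ a *minimizer from $y$*. Working backward through one half-layer changes only the active lanes:
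$$
f(y)\leftarrow
\begin{cases}
1+\min\{f(y-1),f(y+1)\}&\text{hazard model, hazard present},\\
f(y)&\text{hazard model, no hazard},\\
-\omega+\min\{f(y-1),f(y+1)\}&\text{reward model}.
\end{cases}\tag{1}
$$

**Stationary profiles.** Appendix A gives two increment laws $\rho_1,\rho_2$ for each model. Let $\psi_i$ be the log moment generating function of $\rho_i$, and let $\rho_i^\lambda(dx)=e^{\lambda x-\psi_i(\lambda)}\rho_i(dx)$. Under $\nu_\lambda$, a profile has $f(0)=0$ and independent increments. The increment $f(y)-f(y-1)$ has law $\rho_1^\lambda$ for odd $y$ and $\rho_2^\lambda$ for even $y$. Put
$$m=(\psi_1'+\psi_2')/2,\qquad \kappa=\psi_2'-\psi_1',\qquad \kappa_0=\kappa(0).$$
The function $m$ is odd and $\kappa$ is even. On a fixed interval $[-\lambda_0,\lambda_0]$,
$$c\le\psi_i''\le C,\qquad cp\le-\kappa''\le Cp.\tag{2}$$
In the hazard model,
$$\kappa_0=2\,\frac{1-\sqrt{1-p}}{1+\sqrt{1-p}}=\frac p2+O(p^2).$$

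Let $f^{\alpha,\beta}$ be defined in the same way, with tilt $\alpha$ below lane zero and tilt $\beta$ above it. Terminal profiles are always sampled independently of the layers to which they are applied. The next two lemmas are proved in Appendix C.

**Lemma 1.** *Let $|\lambda|,|\alpha|,|\beta|\le\lambda_0$. If $f\sim\nu_\lambda$, then $\Phi_{0,N}f$ has the same increment law as $f$, and $\mathbb E(\Phi_{0,N}f)(0)=N\kappa(\lambda)$. For every even $y$,*
$$\mathbb E\exp\bigl(-(\beta-\alpha)(\Phi_{0,N}f^{\alpha,\beta})(y)\bigr)=\exp\Bigl(-\int_\alpha^\beta[N\kappa(u)+y\,m(u)]\,du\Bigr).\tag{3}$$

For a block of $N$ layers, write $s=(pN)^{1/3}$. We fix a sufficiently large absolute constant $s_0$.

**Lemma 2.** *Let $s\ge s_0$, $|\lambda|\le\lambda_0/2$, $f\sim\nu_\lambda$, and $H=(\Phi_{0,N}f)(0)$.*

*(a) The probability that some minimizer from zero has absolute value at least $w$ is at most $2\exp\{C(1+s|\lambda|)-cw/s^2\}$.*

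*(b) $\mathbb E|H-N\kappa(\lambda)|\le Cs(1+s|\lambda|)$.*

*(c) If $\lambda=k/s$ with $k\ge1$, then with probability at least $1-Ce^{-ck}$, all minimizers from zero are negative and $H\le N\kappa_0+ks$.*

## 4 COMMIT Algorithm

A *cluster* is a component of hazards under eight-neighbor adjacency. For $r\ge8$, set $\ell=4\lfloor r/8\rfloor$ and call the cells $(k\ell,0)$, $k\ge0$, *waypoints*. For $r<8$ there are no waypoints.

**Algorithm 1 (COMMIT).** At a cell $(x,0)$, apply the first available rule, and repeat.

1. If this cell is a waypoint and the visible square contains a safe path to the next waypoint, follow a shortest such path to its end.
2. If $(x+1,0)$ is safe, move there.
3. Walk once around the cluster $S$ containing $(x+1,0)$. Then follow its boundary to the cell immediately right of the rightmost cell of $S$ in lane zero.

Rule 3 is standard wall following [12]. It needs range one and takes at most $C|S|$ steps. The algorithm is safe by construction and does not use $p$. Its efficiency rests on the following lemma, also proved in Appendix C.

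**Lemma 3.** *Let $s\ge s_0$. In both models, $\mathbb E\min_yD_{0,N}(0,y)\le N\kappa_0+Cs$. In the hazard model, $\mathbb ED_{0,N}(0,0)\le N\kappa_0+Cs$.*

## 5 Theoretical Analysis

We first state the lower bound in a form that covers all three grids. Think of $Y_k$ as the agent's lane on completing $k$ blocks, and of $K_k$ as its cost in the next block.

**Lemma 4.** *Let $s\ge s_0$, and let $J$ exceed a sufficiently large absolute constant. Let $(\mathcal F_t)$ be a filtration such that layer $t$ is $\mathcal F_t$-measurable and the later layers are independent of $\mathcal F_t$. Suppose that integrable lanes $Y_0=0,Y_1,\dots,Y_J$ and integrable costs $K_0,\dots,K_{J-1}$ satisfy:*

*(i) $Y_{k+1}$ and $K_k$ are $\mathcal F_{(k+2)N}$-measurable;*

*(ii) $K_k\ge(\Phi_{kN,(k+1)N}f)(Y_k)-f(Y_{k+1})$ for every profile $f$.*

*Then $\mathbb E\sum_{k<J}K_k\ge J(N\kappa_0+cs)$.*

The proof is in Appendix D. The exponent has a simple explanation. A slope $\lambda$ in the unseen cost-to-go shifts the best route by about $pN\lambda$ lanes, and failing to anticipate it costs about $pN\lambda^2$. A random-walk profile shows that slope over that many lanes with constant probability when $\lambda^2\cdot pN\lambda$ is of order one. Thus $\lambda\approx1/s$, and the loss per block is about $s$.

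We now state the main theorems. COMMIT attains the finite-range upper bounds in the first two.

**Theorem 1 (staggered grid).** *For all $p\in(0,1/2]$ and $r\ge1$, we have $v_\infty=1+\kappa_0/4$ and*
$$c\,\Delta(p,r)\le v_r-v_\infty\le C\,\Delta(p,r).$$

**Theorem 2 (uniform grid).** *There is an absolute $p_0>0$ such that, for all $p\le p_0$ and $r\ge1$,*
$$0\le v_\infty-1-\kappa_0\le Cp^2,\qquad c\,\Delta(p,r)\le v_r-1-\kappa_0\le C\,\Delta(p,r)+Cp^2.$$
*In particular, $v_r-v_\infty=\Theta(\Delta(p,r))$ uniformly over $1\le r\le cp^{-5/2}$.*

**Theorem 3 (reward grid).** *We have $R_\infty=2$ and $cr^{-2/3}\le2-R_r\le Cr^{-2/3}$ for every $r\ge1$.*

The proofs are in Appendix E. In Theorems 1 and 2, the lower bounds hold even if the agent sees every lane up to $r$ columns beyond its furthest position. Widening the sensor therefore cannot improve the order.

Finally, suppose that $\theta^*$ is unknown. Condition on prior data, independent of the grid, that give an estimate $\hat\theta$ with $|\mu(\phi^\top\hat\theta)-\mu(\phi^\top\theta^*)|\le\epsilon$ throughout the unit ball. Call a site *certified* if $\mu(\phi^\top\hat\theta)-\epsilon\ge h$. The probability $q$ that a site is safe but uncertified is at most $\mathbb P(h\le g<h+2\epsilon)$.

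**Corollary 1.** *On the staggered grid with $p+q\le1/2$, the best rate among policies that avoid uncertified sites is $v_\infty+\Theta(q+\Delta(p,r))$. COMMIT attains this order safely by treating those sites as hazards.*

## 6 Conclusion

We determined the order of the loss caused by limited sensor range in three random planar environments. Ranges below the hazard spacing $1/p$ change it only by a constant factor. Beyond that spacing, it decays as $p^{1/3}r^{-2/3}$.

On the uniform grid, our bounds match only for rare hazards and $r\le cp^{-5/2}$. The limit $r\to\infty$ at fixed $p$ remains open there. We also do not identify the leading constant, or determine whether replanning at every step, as in [20], attains the optimal order.

# Appendices

## A. Summary of Increment Laws

In both models, $\rho_2$ is the law of $-X$ for $X\sim\rho_1$. Hence reflecting the lanes maps $\nu_\lambda$ to $\nu_{-\lambda}$. In the hazard model, define $a$ by $e^{-2a}=1-p$.

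| | Hazard model | Reward model |
|---|---|---|
| $\rho_1$ | $\pm1$ with weights $e^{\mp a/2}$ | exponential with mean 2 |
| $\psi_1'(\lambda)$ | $\tanh(\lambda-a/2)$ | $2/(1-2\lambda)$ |
| $\psi_2'(\lambda)$ | $\tanh(\lambda+a/2)$ | $-2/(1+2\lambda)$ |
| $\kappa(\lambda)$ | $2\sinh a/(\cosh2\lambda+\cosh a)$ | $-4/(1-4\lambda^2)$ |

Since $a=\Theta(p)$ for $p\le1/2$, differentiation gives (2).

## B. Preliminary Lemmas

**Lemma 5.** *Let $f$ have the increments of $\nu_\lambda$, with $|\lambda|\le\lambda_0/2$. For $0<\eta\le1$, put*
$$\xi_\eta(f)=\sup_y\{|f(y)-f(0)-m(\lambda)y|-\eta|y|\}\ge0.$$
*Then $\mathbb P(\xi_\eta>C+u)\le4e^{-c\eta u}$ for $u\ge0$, and $\mathbb E\xi_\eta\le C/\eta$.*

*Proof.* Assume $f(0)=0$. Then $|\mathbb Ef(y)-m(\lambda)y|\le C$. For $\zeta=c\eta$, (2) gives $\log\mathbb Ee^{\pm\zeta X}\le C\zeta^2\le\zeta\eta$ for each centered increment $X$. Thus $\exp\{\pm\zeta(f(y)-\mathbb Ef(y))-\zeta\eta|y|\}$ is a supermartingale as $y$ moves away from zero in either direction. Apply the maximal inequality to these four processes. ∎

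**Lemma 6.** *Write $D=D_{t,t'}$. For $y_1\le y_2$ and $y_1'\le y_2'$,*
$$D(y_1,y_1')+D(y_2,y_2')\le D(y_1,y_2')+D(y_2,y_1').\tag{4}$$
*The smallest and largest minimizers are nondecreasing in the starting lane. They do not increase when a nondecreasing function is added to $f$.*

*Proof.* In both models, two paths that reverse their order must meet. Exchanging their remaining parts proves (4). Minimizer sets are almost surely finite for our random profiles: paths have bounded speed in the reward model, while in the hazard model $D(y,y')\ge|y-y'|$ and $|m|<1$.

If minimizers from two starting lanes appear in reversed order, (4) shows that they can be exchanged. Similarly, suppose $y'$ minimizes for $f$ and $y''>y'$ minimizes for $f+e$, with $e$ nondecreasing. Then $e(y'')\ge e(y')$ forces both lanes to minimize for both profiles. ∎

**Lemma 7.** *Suppose all clusters are finite. Let $\Gamma$ be a grid path whose endpoints are safe and, for every cluster $S$, are joined to infinity by paths avoiding $S$. Then the endpoints are joined by a safe path of length at most $|\Gamma|+8\sum_{S\cap\Gamma\ne\emptyset}|S|$. This path uses only cells on $\Gamma$ or adjacent to those clusters.*

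*Proof.* The exterior boundary of $S$ consists of the cells outside $S$ that are eight-adjacent to it and joined to infinity by a four-neighbor path avoiding it. This set is four-connected [9, Lemma 2.23]. It has at most $8|S|$ cells, all safe.

Follow $\Gamma$ until just before its first hazard, and let $S$ be that hazard's cluster. The current cell lies on the exterior boundary of $S$, as does the cell after the last visit of $\Gamma$ to $S$. Join these cells along the boundary and continue. Each cluster is used at most once. ∎

## C. Lemmas on Fluctuations

### C.1. Proof of Lemma 1

We first show that (1) maps the two increments around an active lane from law $\rho_1\otimes\rho_2$ to law $\rho_2\otimes\rho_1$.

In the hazard model, the only possible change is $(-1,+1)\to(+1,-1)$, with probability $p$. These pairs initially have weights $e^a$ and $e^{-a}$. Since $(1-p)e^a=e^{-a}$, the weights are exchanged.

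In the reward model, $(U,-V)$ becomes $(-V',U')$, where
$$U'=(U-V)^++\omega,\qquad V'=(V-U)^++\omega.$$
The variable $\min(U,V)$ is exponential with mean one and independent of $U-V$. Hence $(U',V')$ has the law of $(U,V)$.

The update preserves the sum of the two increments, so the exchange also holds when both have the same tilt. Two half-layers therefore restore $\nu_\lambda$. At lane zero, the expected change in one layer is $\psi_2'(\lambda)-\psi_1'(\lambda)$. This proves the first assertions.

For (3), let $\zeta=\beta-\alpha$. Start with $f=f^{\alpha,\beta}$. Let $f_1$ be the result of the odd-lane update and $f_2$ the result of the subsequent even-lane update. Since $f_1(0)=0$ and $f_2(1)=f_1(1)$,
$$e^{-\zeta f_2(0)}=e^{-\zeta(f_1(1)-f_1(0))}\,e^{\zeta(f_2(1)-f_2(0))}.$$

Each pair in the first update has a common tilt. Afterward, the increment from lane 0 to lane 1 has law $\rho_2^\beta$. Weighting by the first factor changes its tilt to $\alpha$, with normalizing factor $e^{\psi_2(\alpha)-\psi_2(\beta)}$.

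Each pair in the second update now has a common tilt too. Afterward, that increment has law $\rho_1^\alpha$. The second factor restores its tilt to $\beta$, with normalizing factor $e^{\psi_1(\beta)-\psi_1(\alpha)}$. Thus, for nonnegative $G$,
$$\mathbb E\bigl[e^{-\zeta f_2(0)}G(f_2-f_2(0))\bigr]=e^{-\int_\alpha^\beta\kappa}\,\mathbb EG(f).$$
Iterate this over $N$ layers. Finally, independence of increments gives $\mathbb Ee^{-\zeta f(y)}=e^{-y\int_\alpha^\beta m}$ for even $y$ of either sign. ∎

### C.2. Proof of Lemma 2

Couple the profiles so that each increment is nondecreasing in its tilt. Raising $\alpha$ then lowers $f^{\alpha,\beta}$ on negative lanes, and raising $\beta$ raises it on positive lanes. For an even lane $y$, write
$$H^{\alpha,\beta}=(\Phi_{0,N}f^{\alpha,\beta})(y),\qquad \varphi(u)=N\kappa(u)+y\,m(u).$$

Let $E$ be the event that $f^{\lambda,\lambda}$ has a nonnegative minimizer from $y$, and let $\zeta>0$. On $E$ we have $H^{\lambda,\lambda-\zeta}=H^{\lambda-2\zeta,\lambda-\zeta}$, since both minima are attained on nonnegative lanes. Cauchy–Schwarz and (3) give
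$$\mathbb P(E)^2\le\mathbb Ee^{\zeta H^{\lambda,\lambda-\zeta}}\,\mathbb Ee^{-\zeta H^{\lambda-2\zeta,\lambda-\zeta}}=\exp\int_{\lambda-\zeta}^{\lambda}[\varphi(u)-\varphi(u-\zeta)]\,du.\tag{5}$$

**(a)** It suffices to treat even $w>0$. Take $y=-w$ and $\zeta=1/s$. By (2), $\varphi'\le Cs^3(|\lambda|+2/s)-cw$ on the relevant interval. Substitute in (5) and translate the lanes by $w$. Reflection gives the other tail.

**(b)** Take $y=0$ and $\zeta=1/s$. Splitting the minimum at lane zero gives $H\ge\min\{H^{\lambda-\zeta,\lambda},H^{\lambda,\lambda+\zeta}\}$. By (2) and (3),
$$\mathbb Ee^{-(H-N\kappa(\lambda))/s}\le2e^{C(1+s|\lambda|)}.$$
Jensen's inequality bounds the expected negative part of $H-N\kappa(\lambda)$ by $Cs(1+s|\lambda|)$. The expected positive part is equal to it by Lemma 1.

**(c)** Apply (5) at tilt $\lambda/2$, with $y=0$ and $\zeta=\lambda/4$. By (2), all minimizers for $f^{\lambda/2,\lambda/2}$ are negative except with probability $e^{-ck^3}$. When they are, the same holds for $f^{\lambda,\lambda/2}$ and $f^{\lambda,\lambda}$, and $H=H^{\lambda,\lambda/2}$. By (3),
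$$\mathbb E\exp\{\tfrac\lambda2(H^{\lambda,\lambda/2}-N\kappa_0)\}\le1.$$
Markov's inequality completes the proof. ∎

### C.3. Proof of Lemma 3

Write $D=D_{0,N}$. Take $f\sim\nu_0$ and a minimizer $y^*$ from zero. Lemma 2(a) gives $\mathbb E|y^*|\le Cs^2$. Therefore
$$\mathbb ED(0,y^*)=N\kappa_0-\mathbb Ef(y^*)\le N\kappa_0+\mathbb E\xi_{1/s}(f)+\mathbb E|y^*|/s\le N\kappa_0+Cs.$$

For the second assertion, let $1\le k\le\lambda_0s/2$ and $f\sim\nu_{k/s}$. By Lemma 2, except with probability $Ce^{-ck}$, a minimizer satisfies
$$-Cks^2\le y^*\le0,\qquad D(0,y^*)+f(y^*)\le N\kappa_0+ks.$$

Reversing time in the hazard model gives the same model with lanes shifted by one. Let $F_0$ have the correspondingly shifted law $\nu_{k/s}$, and put $F(y)=\min_x\{F_0(x)+D(x,y)\}$. Then $F$ has the increment law of $F_0$. By Lemma 2(c), all minimizers for $F(1)$ are at most zero, except with probability $Ce^{-ck}$. Lemma 6 then gives a minimizer $x^*\le0$ for $F(0)$. By (4),
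$$D(0,0)-D(0,y^*)\le D(x^*,0)-D(x^*,y^*)\le F(0)-F(y^*).$$
Applying Lemma 5 to $f$ and $F$, with $\eta=1/s$, yields
$$\mathbb P\bigl(D(0,0)>N\kappa_0+Ck^2s\bigr)\le Ce^{-ck}.\tag{6}$$

Stepping aside and back at each hazard shows that
$$D(0,0)\le2\,\#\{\text{hazards in lane zero}\}.\tag{7}$$
In particular, $\mathbb ED(0,0)^2\le Cs^6$. Sum (6) up to $k=\lfloor\lambda_0s/2\rfloor$. By Cauchy–Schwarz, the remaining tail contributes at most $Cs^3e^{-cs}$ to the mean. ∎

## D. Proof of Lemma 4

We may assume $\mathbb E\sum_kK_k\le J(N\kappa_0+s)$. Set
$$Y_{-1}=0,\qquad u_k=|Y_{k+1}-Y_k|,\qquad z_k=2\lfloor Y_{k-1}/2\rfloor.$$
By (i), $z_k$ is $\mathcal F_{kN}$-measurable. Thus the layers after $kN$, viewed from lane $z_k$, have their original law, regardless of the policy.

**Step 1: An efficient agent has small lateral displacement.** Fix $k$, write $z=z_k$, and put $m_1=m(1/s)=\Theta(1/s)$. Take fresh profiles $f^\pm\sim\nu_{\pm1/s}$, centered at $z$, and set $\tilde f^\pm=\Phi_{kN,(k+1)N}f^\pm$. Let $\xi^\pm$ and $\tilde\xi^\pm$ be their deviations from Lemma 5, centered at $z$, with $\eta=m_1/4$. By (ii),
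$$K_k\ge\tilde f^\pm(z)\mp m_1(Y_{k+1}-Y_k)-\tfrac{m_1}4\bigl(|Y_k-z|+|Y_{k+1}-z|\bigr)-\xi^\pm-\tilde\xi^\pm.$$
The two distances sum to at most $2u_{k-1}+u_k+2$. Choosing the favorable sign gives
$$K_k\ge N\kappa_0+\tfrac34m_1u_k-\tfrac12m_1u_{k-1}-\Xi_k,\tag{8}$$
where
$$\Xi_k=1+\sum_\pm\bigl(|\tilde f^\pm(z)-N\kappa_0|+\xi^\pm+\tilde\xi^\pm\bigr).$$
By (2) and Lemmas 2(b) and 5, $\mathbb E\Xi_k\le Cs$. Summing (8) therefore gives
$$\sum_{k<J}\mathbb Eu_k\le Cs^2J.\tag{9}$$

Consequently, at least half of the indices satisfy $\mathbb E(u_{k-1}+u_k)\le Cs^2$. Call these indices *steady*. By (8) and Markov's inequality, there is an absolute $A\ge1$ such that, for each steady $k$, with probability at least $0.9$,
$$|Y_k-z_k|,\ |Y_{k+1}-z_k|\le As^2,\qquad K_k\ge N\kappa_0-As.\tag{10}$$

**Step 2: A tilted future makes its choices costly.** Fix a steady $k$ and write $z=z_k$. For a profile $f$ at time $(k+2)N$, define
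$$L_k(f)=K_k-(\Phi_{kN,(k+2)N}f)(Y_k)+(\Phi_{(k+1)N,(k+2)N}f)(Y_{k+1}).$$
This is nonnegative by (ii) and depends on $f$ only through its increments. Its other ingredients are $\mathcal F_{(k+2)N}$-measurable.

Let $\lambda=M/s$, with $M\ge1$ to be chosen. Conditionally on $\mathcal F_{(k+2)N}$, sample $f^\lambda\sim\nu_\lambda$ centered at $z$. Put
$$f_1=\Phi_{(k+1)N,(k+2)N}f^\lambda,\qquad f_2=\Phi_{kN,(k+1)N}f_1.$$
Viewed from $z$, both profiles have the increment law $\nu_\lambda$. By Lemmas 2(b) and 5, with probability at least $0.9$,
$$f_2(z)-f_1(z)\le N\kappa(\lambda)+CMs,\qquad \max_{i=1,2}\ \max_{|y-z|\le As^2}|f_i(y)-f_i(z)|\le CAMs.\tag{11}$$
By (2), $N(\kappa_0-\kappa(\lambda))\ge cM^2s$. Hence, on (10) and (11),
$$L_k(f^\lambda)\ge(cM^2-CAM)s\ge s,$$
once $M$ is a sufficiently large absolute constant. We take $s_0$ large enough that $M/s_0\le\lambda_0/2$.

**Step 3: The tilt is needed only in a short window.** Couple $f^0\sim\nu_0$, also centered at $z$, so that its increments are at most those of $f^\lambda$. Let $W=[z-w,z+w]$, where $w=\lceil A's^2\rceil$. Define $f^*$ to equal $f^\lambda$ on $W$ and to have the increments of $f^0$ outside $W$.

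Consider the starting times $kN$ and $(k+1)N$, the starting lanes $z\pm2\lceil As^2\rceil$, and the terminal profiles $f^0$ and $f^\lambda$. By Lemma 2(a), applied with $N$ and $2N$, all their minimizers lie in $W$ with probability at least $0.9$, for a sufficiently large absolute $A'$.

By Lemma 6, the same then holds for every intermediate starting lane. It also holds for $f^*$, whose increments lie between those of $f^0$ and $f^\lambda$. On this event and (10), we have $L_k(f^*)=L_k(f^\lambda)$. Thus
$$\mathbb P(L_k(f^*)\ge s)\ge0.7.$$

Only $2w$ increments of $f^*$ are tilted. Conditionally on $\mathcal F_{(k+2)N}$, its likelihood ratio with respect to $f^0$ has second moment
$$\exp\Bigl\{w\sum_{i=1}^2[\psi_i(2\lambda)-2\psi_i(\lambda)]\Bigr\}\le e^{Cw\lambda^2}\le C.$$
Cauchy–Schwarz gives $\mathbb P(L_k(f^0)\ge s)\ge c$. Therefore
$$\mathbb EL_k(f^0)\ge cs.\tag{12}$$

**Step 4: The losses add.** Take a fresh $f\sim\nu_0$ and let $B_t=\Phi_{t,(J+1)N}f$. The profile $B_{(k+2)N}$ is independent of $\mathcal F_{(k+2)N}$ and has the increments of $\nu_0$. Hence (12) applies to it for each steady $k$, and all other losses are nonnegative. Telescoping gives
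$$\mathbb E\Bigl[\sum_{k<J}K_k-B_0(0)+B_{JN}(Y_J)\Bigr]\ge csJ.$$

Lemma 1 gives $\mathbb E[B_0(0)-B_{JN}(0)]=JN\kappa_0$. Since the even lane $z_J$ is independent of $B_{JN}$, we have $\mathbb E[B_{JN}(z_J)-B_{JN}(0)]=0$. Finally, Lemma 5 with $\eta=1/(s\sqrt J)$ and (9) give
$$\mathbb E[B_{JN}(Y_J)-B_{JN}(z_J)]\le C/\eta+\eta\,\mathbb E(u_{J-1}+1)\le Cs\sqrt J.$$
It follows that $\mathbb E\sum_kK_k\ge JN\kappa_0+csJ-Cs\sqrt J$, which proves the lemma for large $J$. ∎

## E. Main Theorems

### E.1. Lower bounds in Theorems 1 and 2

Let $b$ be the number of columns per layer: $b=4$ in the staggered grid and $b=1$ in the uniform grid. In the latter case, cell $(t,y)$ supplies the variable of layer $t$ in lane $y$.

Run (1) backward from any terminal profile, and assign values to cells as follows. In the uniform grid, column $t$ receives the profile at the end of layer $t$. In the staggered grid, columns $2j-1$ and $2j$ receive the profile at the end of half-layer $j$. All columns $x\le0$ receive the profile at time zero.

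By (1), horizontally adjacent safe cells have equal values. Vertically adjacent cells differ by one. Thus the number of vertical steps of any safe path is at least its drop in value, even if the path backtracks.

Take $N=\max\{r+1,\lceil s_0^3/p\rceil\}$ and a safe policy with finite expected travel time. Let $Y_k$ be its lane on first reaching column $bkN$. Let $K_k$ count its vertical steps from then until it first reaches column $b(k+1)N$. The sensor limit gives condition (i) of Lemma 4, and the preceding paragraph gives (ii). Therefore
$$\mathbb E\tau_{bJN}\ge bJN+J(N\kappa_0+cs).$$
Since $s/N=p/s^2=\Theta(\Delta(p,r))$, we obtain $v_r\ge1+\kappa_0/b+c\Delta(p,r)$.

For an agent with a complete map, let $K$ be its number of vertical steps before reaching column $bn$. Its final lane has absolute value at most $K$. Using a terminal profile from $\nu_0$, Lemmas 1 and 5 give
$$(1+\eta)\mathbb EK\ge n\kappa_0-C/\eta.$$
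Letting $n\to\infty$ and then $\eta\to0$ shows that $v_\infty\ge1+\kappa_0/b$.

### E.2. Upper bound in Theorem 1

Clusters are singletons, so for $r<8$ COMMIT has rate at most $1+Cp$. For $r\ge8$, put $N=\ell/4$. By (7), an optimal layered path between consecutive waypoints stays within $N$ lanes of the axis. It is therefore visible, and Rule 1 takes at most $4N+D_{0,N}(0,0)$ steps, with $D$ computed in that block.

If $s\ge s_0$, Lemma 3 bounds the rate by $1+\kappa_0/4+C\Delta(p,r)$. Otherwise $pr\le C$, and (7) gives the same bound. Letting $r\to\infty$ identifies $v_\infty$. Together with E.1, this proves Theorem 1. ∎

### E.3. Upper bound in Theorem 2

At most $C^j$ eight-connected sets of size $j$ contain a given cell. For small $p$, clusters are therefore finite, and a given cell lies in one of size at least $j$ with probability at most $(Cp)^j$. This gives rate at most $1+Cp$ when $r<8$. Assume now that $r\ge8$, and put $N=\ell$.

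**Charging the steps.** A *block* is the stretch between consecutive waypoints. Charge it for the steps of Rule 1 in excess of $N$, and for each use of Rule 3 triggered by a hazard in its axis segment. It suffices to bound the expected charge per block.

Call a block *exceptional* if a cluster of size at least $r/10$ meets the square visible from its first waypoint. For small $p$,
$$(2r+1)^2\,\mathbb P(\text{exceptional})\le(2r+1)^4(Cp)^{\lceil r/10\rceil}\le Cp.$$
Call it *bad* if it is exceptional or if one of its waypoints is within sup-distance $|S|$ of some cluster $S$. A union bound gives $\mathbb P(\text{bad})\le Cp$.

Let $Z$ be the total size of the clusters meeting the block's axis segment. Every block has charge at most
$$CZ+(2r+1)^2\mathbf 1_{\text{exceptional}}.\tag{13}$$
For Rule 3 this is immediate. If Rule 1 is used, both waypoints are safely connected to the half-plane $x\le0$. Lemma 7, applied to the straight segment, then gives a path of length at most $N+8Z$, which is visible unless the block is exceptional.

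Since $\mathbb EZ\le CpN$, (13) settles the case $s<s_0$. Assume $s\ge s_0$ from now on.

**Bad blocks.** Expand $e^Z=\prod_S(1+(e^{|S|}-1))$ over the clusters meeting the segment. Distinct clusters are disjoint, so
$$\mathbb Ee^Z\le\prod_{S}\bigl(1+(ep)^{|S|}\bigr)\le e^{CpN},$$
where the last product runs over all finite eight-connected sets meeting the segment. Jensen's inequality gives
$$\mathbb E[Z\mid\text{bad}]\le CpN+\log(1/\mathbb P(\text{bad})).$$
By (13), the expected charge on the bad event is at most $Cp^2N+C$.

**Other blocks.** If a block is not bad, its waypoints lie outside the bounding box of every cluster. Rule 3 therefore cannot skip its first waypoint, and both waypoints meet the hypothesis of Lemma 7.

Translate the block to columns $0,\dots,N$. Let $I$ be the set of singleton clusters in columns $1,\dots,N-1$. Let $D^I$ be the layered distance from lane zero to lane zero when only the hazards in $I$ are retained. Then $D^I\le D_{0,N}(0,0)$. Since no two cells of $I$ are adjacent, (7) also gives $D^I\le N$.

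Following (1) with terminal profile $|y|$ gives an optimal path that changes lanes only by one lane just before a hazard, or after the last layer. We realize it in the grid. At a hazard $(t,y)\in I$, use
$$(t-1,y)\to(t-1,y\pm1)\to(t,y\pm1).$$
These cells are safe because the hazard is isolated. Make the final adjustment in column $N$. With fixed tie-breaking, the resulting path $\Gamma$ depends only on $I$, avoids $I$, and has length $N+D^I$. It stays within $r/2$ of the first waypoint.

Erasing a cluster disjoint from $I$ does not change $I$. Hence, for any finite eight-connected set $S$ disjoint from $I$,
$$\mathbb P(S\text{ is a cluster}\mid I)\le\bigl(p/(1-p)\bigr)^{|S|}.$$
The conditional expected cluster size at a cell of $\Gamma$ is therefore at most $Cp^2$ in columns $1,\dots,N-1$, where singletons are excluded. It is at most $Cp$ in the two end columns, which contain at most $D^I+3$ cells of $\Gamma$. Since $\mathbb ED^I\le2pN$ and $pN\ge1$, the clusters meeting $\Gamma$ have expected total size at most $Cp^2N$.

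When the block is not bad, Lemma 7 repairs $\Gamma$ inside the visible square, so Rule 1 applies. Combining the two cases with Lemma 3, the expected charge is at most $N\kappa_0+Cs+Cp^2N$. Thus
$$v_r\le1+\kappa_0+C\Delta(p,r)+Cp^2.$$
Letting $r\to\infty$ bounds $v_\infty$. For small enough $p_0$ and $r\le cp^{-5/2}$, the terms of order $p^2$ are absorbed by $\Delta(p,r)$. Together with E.1, this proves Theorem 2. ∎

### E.4. Proof of Theorem 3

Take $N=\max\{r+1,\lceil s_0^3\rceil\}$. Let $Y_k$ be the difference of the agent's coordinates after $2kN$ steps, and let $K_k$ be minus its reward in the next $2N$ steps. The sensor reaches at most $2r$ anti-diagonals ahead, so condition (i) of Lemma 4 holds. Condition (ii) follows from the definition of $\Phi$. Since $\kappa_0=-4$, we get $R_r\le2-cr^{-2/3}$.

For large $r$, let the agent repeatedly commit to the best path of $2\lfloor r/2\rfloor$ steps, with fixed tie-breaking. Each block's rewards are independent of its starting lane. Lemma 3 gives $R_r\ge2-Cr^{-2/3}$. For bounded $r$, this follows from nonnegativity of the rewards.

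In particular, $R_\infty\ge2$. Conversely, a path through $n$ layers ends within $2n$ lanes of zero. A terminal profile from $\nu_0$ and Lemma 5 bound its expected reward by $4n+2\eta n+C/\eta$. Hence $R_\infty=2$. ∎

### E.5. Proof of Corollary 1

Certified sites are safe. Given the prior data, sites are uncertified independently with probability $p'=p+q$. Applying Theorem 1 at density $p'$, the optimal excess over the original $v_\infty$ is
$$\tfrac14\bigl(\kappa_0(p')-\kappa_0(p)\bigr)+\Theta(\Delta(p',r)).$$
On $[0,1/2]$, the derivative of $\kappa_0$ with respect to $p$ lies in $[1/2,1]$. Also, $\Delta(p,r)\le\Delta(p',r)\le\Delta(p,r)+q$. The excess is therefore $\Theta(q+\Delta(p,r))$. ∎
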